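# Tabulating the Naive Bayes NML to Word Precision in Time Linear in the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model selection by the *Normalized Maximum Likelihood* (NML) requires a sum over all data sets of a given size. For Naive Bayes models, Mononen and Myllymäki tabulate these sums for the sizes $0,\dots,n$ in $\mathcal O(n^2)$ arithmetic operations. The fast Fourier transform reduces this to $\mathcal O(n\log n)$, but neither method comes with a bound on rounding errors. We give a deterministic algorithm with a guaranteed relative error $2^{-p}$ for every model with $L$ classes and $m\ge2$ leaves of at most $K$ values. When $p$, $\log L$ and $\log K$ are $\mathcal O(\log(n+m))$, the whole table takes $\mathcal O(n+m^{1+\varepsilon})$ word operations for any fixed $\varepsilon>0$. For arbitrary parameters, after one pass over the leaves, a single entry takes time polynomial in $p$ and $\log(nLmK)$. The algorithm rests on a proof that the basic series of the model is log-concave. Rounding is necessary for such bounds: for each fixed model with $L,m\ge2$, the table of exact fractions has $\Theta(n^3)$ bits.

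## 1 Introduction

The *Minimum Description Length* principle [8] ranks model classes by how well they compress the data. The code length is commonly taken from the *normalized maximum likelihood* (NML) distribution, which minimizes the worst-case regret [17]. The difficult part of this distribution is its normalizing term. In clustering and classification this term is often needed for many sample sizes, so one computes a table.

For one multinomial variable with $K$ values, a single normalizing term can be found in $\mathcal O(n+K)$ operations [13], or to $d$ digits in $\mathcal O(\sqrt{dn}+K)$ operations [16]. For the Naive Bayes model with $L$ classes, Kontkanen et al. [14] compute the table in $\mathcal O(n^2\log L)$ operations. Mononen and Myllymäki [15] express the table as the $L$th power of a *basic series* and apply the Miller formula. With $m$ leaves of at most $K$ values, their main theorem gives $\mathcal O(n^2+nK+nm)$ operations.

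The term $n^2$ can be replaced by $n\log n$ using the fast Fourier transform (FFT) [1, 12, 15]. However, numerical difficulties with both the FFT and the Miller formula are reported in [15]. The authors expect quadratic time to be optimal without the FFT, unless the basic series has some further regularity. Since then, van der Hoeven [9] and Bui [3] have shown how to multiply floating point polynomials with an error that is small relative to the Newton polygon. At word precision this costs $\mathcal O(n\log n)$ operations per product.

In this paper we exhibit a regularity of the basic series. For $m\ge2$ its coefficients are log-concave, with a curvature that is known up to absolute constants (Theorem 2). For such models, and for relative error $2^{-p}$, we obtain two algorithms. Neither needs the FFT.

- The whole table can be computed in $\mathcal O(n+m^{1+\varepsilon})$ word operations if $p$, $\log L$ and $\log K$ are $\mathcal O(\log(n+m))$ (Theorem 5 and Corollary 1). Reading $m$ leaf sizes and writing the table already takes $\Omega(n+m)$ operations.
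- For all parameter values, after one pass over the leaves, a single term can be computed in time polynomial in $p$, $\log n$, $\log L$, $\log m$ and $\log K$ (Theorem 4). Thus the numbers of classes, leaves and leaf values may all be exponentially large.

Both results concern rounded values. We also show that, for every fixed model with $L,m\ge 2$, merely writing down the exact fractions takes cubic time (Theorem 1).

Several of our tools are standard. Exponential tilting comes from the saddle point method [6], and Keich [11] used it to make convolutions accurate. The approximate Fourier sparsity of sums of independent integer variables was exploited by Diakonikolas, Kane and Stewart [7]. Our variance bound follows the method of Chernoff [5] and Cacoullos [4].

## 2 The Problem

The NML distribution divides the maximum likelihood of the observed data by the sum of the maximum likelihoods of all data sets of the same size $k$. For one variable with $K$ values we denote this sum by $\mathcal C_{MN}(K,k)$. Clearly $1\le\mathcal C_{MN}(K,k)\le K^k$. For integers $a,k\ge1$ it is known [16] that

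$$\mathcal C_{MN}(a+1,k)=\sum_{j=0}^k\frac{k(k-1)\cdots(k-j+1)}{k^j}\binom{a+j-1}{j}. \tag{1}$$

Consider a Naive Bayes model whose root has $L\ge1$ values and whose leaves have $K_1,\dots,K_m\ge2$ values. We write $\mathcal C(k)$ for its normalizing term and put $K=\max K_i$ and $a_i=K_i-1$. The *power form* of [15, Theorem 1] is

$$\frac{k^k}{k!}\,\mathcal C(k)=[z^k]\Big(\sum_{j\ge0}A_jz^j\Big)^L,\qquad A_j=\frac{j^j}{j!}\prod_{i=1}^m\mathcal C_{MN}(K_i,j). \tag{2}$$

The series in parentheses is the *basic series*. We assume $m\ge2$ throughout. A model with fewer leaves is a single multinomial variable, and $\mathcal C_{MN}(K,k)^2$ is the case $L=1$, $K_1=K_2=K$ of (2).

Let us first see what exact computation must cost.

**Theorem 1.** *Fix a model with $L,m\ge2$. As reduced fractions, the numbers $\mathcal C(0),\dots,\mathcal C(n)$ have $\Theta(n^3)$ bits in total.*

*Proof.* Let $A_k^{(l)}$ be the coefficient of $z^k$ in the $l$th power of the basic series, for $1\le l\le L$. Let $\Lambda_k=\operatorname{lcm}(1,\dots,k)=e^{\mathcal O(k)}$. By (1), $j^j\mathcal C_{MN}(K_i,j)$ is an integer, and hence so is $k!\,\Lambda_k^{mk}A_k^{(l)}$. Also $0<A_k^{(l)}\le(eLK^m)^k$. Thus $A_k^{(l)}$ and $\mathcal C(k)$ have $\mathcal O(k^2)$ bits, which proves the upper bound.

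For the lower bound let $n$ be large, let $q\in(n/4,n/2]$ be a prime, and let $\operatorname{ord}$ denote the $q$-adic valuation. In (1) with $k=q$ and $a=a_i$, the last term has valuation $1-q$ and all other terms have larger valuation. Therefore $\operatorname{ord}A_q=-(m-1)(q-1)$. Furthermore $\operatorname{ord}A_j\ge0$ for $j<q$, and $\operatorname{ord}A_j\ge-1$ for $q<j<2q$.

Take $k=q+j$ with $1\le j<n/4$. Then $k<2q$ and $\operatorname{ord}(k!/k^k)=1$. In each term of the expansion of (2), at most one index is $q$ or more. Hence

$$\mathcal C(k)=\frac{k!}{k^k}\,L\,A_q\,A_j^{(L-1)}+(\text{a number of nonnegative valuation}).$$

It follows that $q$ occurs in the denominator of $\mathcal C(q+j)$ with exponent at least $q-2-\operatorname{ord}A_j^{(L-1)}$.

Multiply this bound by $\log q$ and sum over $q$. The prime number theorem and the size of the numerator of $A_j^{(L-1)}$ give $\Omega(n^2)-\mathcal O(j^2)$. Summing over $j\le\epsilon n$, for a small constant $\epsilon$, gives $\Omega(n^3)$. □

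We therefore ask for floating point values with relative error at most $2^{-p}$, where $p\ge1$ and $n\ge2$. The leaves are given as a list of $r\le m$ pairs (size, multiplicity), and all integers are in binary. Put

$$\lambda=p+\lceil\log_2(nLmK)\rceil,\qquad P=c_0\lambda,$$

where $c_0$ is a sufficiently large absolute integer constant.

From now on $c$ and $C$ denote positive absolute constants. They may change from line to line and do not depend on $c_0$. An error is *negligible* if it is at most $2^{C\lambda}P^C2^{-P}$. We use freely that the elementary functions, the error function, and $\log\Gamma$ and its derivatives can be evaluated in polynomial time (see e.g. [2]).

## 3 Regularity of the Basic Series

We first extend the coefficients of the basic series to an analytic function and determine its curvature. Then we show how to evaluate one coefficient quickly.

### 3.1 Log-Concavity

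Let $\psi(u)=u-\log(1+u)$ and $v(u)=u\psi'(u)=u^2/(1+u)$. For $a\ge1$ and $\operatorname{Re}z>0$ define

$$g_a(z)=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}e^{-t}\Big(1+\frac tz\Big)^zdt=\frac{z^a}{\Gamma(a)}\int_0^\infty u^{a-1}e^{-z\psi(u)}du. \tag{3}$$

The two forms agree for real $z$ by the substitution $t=zu$, and elsewhere by analytic continuation. The binomial theorem and (1) show that $g_a(k)=\mathcal C_{MN}(a+1,k)$. Put

$$h(z)=\frac{z^ze^{-z}}{\Gamma(z+1)},\qquad f(z)=h(z)\prod_{i=1}^mg_{a_i}(z),\qquad \ell(x)=\log f(x).$$

With $f(0)=1$ the function $f$ is continuous on $[0,\infty)$, and $f(k)=e^{-k}A_k$. Its curvature is described by

$$\kappa(x)=\sum_{i=1}^m\frac{a_i}{x(2x+a_i)}.$$

We will often use the following immediate facts:

$$\kappa(x)\text{ decreases},\qquad x^2\kappa(x)\text{ increases},\qquad \frac{2}{x(2x+1)}\le\kappa(x)\le\frac mx. \tag{4}$$

The factor $h$ is log-convex, so the leaves have to outweigh it. Two leaves are enough.

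**Theorem 2.** *If $m\ge2$, then for all $x>0$*

$$\kappa(x)/112\le-\ell''(x)\le3\kappa(x). \tag{5}$$

*In particular, the sequence $A_k$ is strictly log-concave. Moreover, for $x\ge1$ and real $y$,*

$$|f(x+\mathrm iy)|\le2f(x)\exp\big(\tfrac32\kappa(x)y^2\big). \tag{6}$$

*Proof.* Fix $a\ge1$ and $x>0$, and let $U$ have density proportional to $u^{a-1}e^{-x\psi(u)}$. For smooth $G$ of polynomial growth, integration by parts gives

$$x\,\mathbb E[v(U)G(U)]=a\,\mathbb E[G(U)]+\mathbb E[UG'(U)]. \tag{7}$$

In particular $x\,\mathbb Ev(U)=a$. The second form of (3) then yields

$$-(\log g_a)''(x)=\frac a{x^2}-\operatorname{Var}\psi(U)=\frac{\mathbb Ev(U)}x-\operatorname{Var}\psi(U). \tag{8}$$

Choose $G$ with $G'(u)=u/(2+u)$. Then $\psi'^2=G'v'$, and the Cauchy–Schwarz inequality gives

$$(\psi(u)-\psi(u'))^2\le(G(u)-G(u'))(v(u)-v(u')).$$

We average over two independent copies of $U$ and use (7):

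$$\operatorname{Var}\psi(U)\le\operatorname{Cov}(G(U),v(U))=\frac1x\,\mathbb E\frac{U^2}{2+U}.$$

Hence (8) is at least $E/x$, where $E=\mathbb E\big[U^2/((1+U)(2+U))\big]$.

Next, (7) with $G(u)=1/(2+u)$ gives

$$xE=\mathbb E\frac{2a+(a-1)U}{(2+U)^2}\ge\frac a2\,\mathbb E\frac4{(2+U)^2}.$$

For all $u\ge0$ we have

$$\frac4{(2+u)^2}+\frac{u^2}{(1+u)(2+u)}-\frac47=\frac{3u(u-2)^2+(6u^2-16u+12)}{7(1+u)(2+u)^2}>0,$$

because the last quadratic has negative discriminant. So $(2x/a+1)E\ge4/7$, that is,

$$-(\log g_a)''(x)\ge\frac47\cdot\frac a{x(2x+a)}. \tag{9}$$

Now we turn to $(\log h)''(x)=1/x-\sum_{j\ge1}(x+j)^{-2}$. The sum is at most $1/x$. By convexity and the trapezoid rule it is at least $(x+1)^{-1}+\frac12(x+1)^{-2}$. Using $4(x+2)(2x+1)\le9(x+1)^2$ and (4), we get

$$0\le(\log h)''(x)\le\frac{x+2}{2x(x+1)^2}\le\frac9{8x(2x+1)}\le\frac9{16}\kappa(x).$$

Since $\frac47-\frac9{16}=\frac1{112}$, summing (9) over the leaves proves the lower bound in (5).

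For the upper bounds, note that

$$\frac{d^2}{dz^2}\,z\log\Big(1+\frac tz\Big)=-\frac{t^2}{z(z+t)^2},$$

which has modulus at most $1/x$ when $\operatorname{Re}z=x$. By the first form of (3), $(\log g_a)''(x)$ is an average of this expression plus a variance. It is therefore at least $-1/x$. Together with (8) this gives

$$-(\log g_a)''(x)\le\frac{\min(a,x)}{x^2}\le\frac{3a}{x(2x+a)},$$

and (5) follows.

Taylor's formula in the vertical direction, applied in the first form of (3), gives $|g_a(x+\mathrm iy)|\le g_a(x)e^{y^2/(2x)}$. The second form gives $|g_a(x+\mathrm iy)|\le g_a(x)(1+y^2/x^2)^{a/2}$. So the growth factor is at most $\exp(y^2\min(a,x)/(2x^2))$. Finally, Binet's formula [19] states that

$$h(z)=(2\pi z)^{-1/2}e^{-\epsilon(z)},\qquad|\epsilon(z)|\le1/(12\operatorname{Re}z). \tag{10}$$

Thus $|h(x+\mathrm iy)|\le2h(x)$ for $x\ge1$. Multiplying these bounds proves (6). □

### 3.2 Evaluating One Coefficient

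All our long sums and integrals are handled by the following standard fact.

**Lemma 1.** *Let $I$ be a real interval of length at most $\rho$. Suppose that $G$ is analytic, with $|G|\le B$, at all points within distance $2\rho$ of $I$. Then the polynomial interpolating $G$ at any $d$ distinct points of $I$ differs from $G$ by at most $B2^{-d}$ on $I$.*

*Proof.* The remainder is at most $\rho^d\max_I|G^{(d)}|/d!$, and Cauchy's estimate gives $|G^{(d)}|/d!\le B(2\rho)^{-d}$. □

To integrate $G$ over $I$, we integrate the interpolant at equally spaced nodes. To sum $G$ over the integers of $I$, we take the first $d$ of them as nodes and sum the interpolant in closed form. If $I$ has at most $d$ integers, we use them all directly. The Lagrange basis polynomials are bounded by $d^d$ in the first case and by $\rho^d$ in the second. So $\mathcal O(d\log(d+\rho))$ guard bits suffice.

**Lemma 2.** *Let $D\ge\lambda$. After $rD^{\mathcal O(1)}$ bit operations of preprocessing, $\ell(k)$ can be computed within $2^{-D}$ in $D^{\mathcal O(1)}$ bit operations, for any integer $0\le k\le2^D$.*

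*Proof.* We may assume that $D$ is large and $k\ge1$.

*One leaf.* We first compute $\log g_a(k)$ for an integer $1\le a\le2^D$. Let $u_0>0$ solve the quadratic equation $kv(u_0)=a$, and substitute $u=u_0e^t$ in (3). We need the integral of $e^{\Phi(t)-\Phi(0)}$ over the real line, where $\Phi(t)=a\log u-k\psi(u)$. Here

$$\Phi'(t)=a-kv(u),\qquad\Phi''(t)=-kv(u)\frac{2+u}{1+u},\qquad\frac{d\log v(u)}{dt}=\frac{2+u}{1+u}.$$

The last expression lies in $[1,2]$ for real $t$. Consequently

$$\Phi(t)-\Phi(0)\le-a(e^t-1-t)\quad(t\in\mathbb R),\qquad|\Phi''(t)|\le Ca\max(1,e^{2\operatorname{Re}t})\quad(|\operatorname{Im}t|\le1).$$

By the second bound and $\Phi'(0)=0$, the integral is at least $c/\sqrt a$. By the first bound, we lose at most $Ce^{-cD^2}$ by restricting it to

$$-D^2/\sqrt a\le t\le\min(D^2/\sqrt a,\ 2\log D).$$

Cut this range into $\mathcal O(D^4)$ intervals of length at most $\rho=1/(2D^2\sqrt a)$. Within distance $2\rho$ of the range we have $|\Phi''|\le CaD^4$. Taylor's formula in the vertical direction therefore bounds the integrand by $C$ there. Lemma 1 with $d=2D$ gives the required accuracy.

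*All leaves.* For fixed $k$, formula (1) extends $g_a(k)$ to a polynomial in $a$, namely ${}_2F_0(-k,a;;-1/k)$. This is the Charlier polynomial of degree $k$ and parameter $k$, evaluated at $-a$. Charlier polynomials are orthogonal for a Poisson distribution, so their zeros $x_j$ are real and positive [18]. Thus

$$g_a(k)=\prod_{j=1}^k(1+a/x_j).$$

Hence $\log g_a(k)$ is analytic for $\operatorname{Re}a>0$, where

$$|\log g_a(k)|\le\log g_{|a|}(k)+k\pi/2\le k\big(\log(|a|+2)+2\big).$$

Cover $[1,K]$ by $\mathcal O(\log K)$ intervals $[x,5x/4]$. On each we apply Lemma 1 in the variable $a$, with $d=CD$ integer nodes, or with all its integers if there are fewer. Up to an error $2^{-D-1}$, the sum $\sum_i\log g_{a_i}(k)$ becomes a linear combination of the values at $\mathcal O(D^2)$ nodes.

The weights are sums of Lagrange basis polynomials evaluated at the $a_i$. They have $D^{\mathcal O(1)}$ bits and do not depend on $k$, so one pass over the $r$ pairs computes them. The first part of the proof supplies the values at the nodes to $D^{\mathcal O(1)}$ bits. □

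## 4 Powers of the Basic Series

We now interpret the power form as the distribution of a sum of independent variables. Near its mean this distribution turns out to be a short trigonometric sum.

### 4.1 Exponential Tilting

The differences $\Delta_k=\ell(k+1)-\ell(k)$ decrease strictly by Theorem 2. So for $s\ge\Delta_{2n}$ the sum $F=\sum_{k\ge0}f(k)e^{-sk}$ converges. Put

$$q(z)=f(z)e^{-sz}/F.$$

On the nonnegative integers $q$ is a log-concave distribution with a mode $k_*\le2n$. Let $\mu$, $V$ and $\varphi$ be its mean, variance and characteristic function. Let $S$ be the sum of $L$ independent variables with distribution $q$, and let $q_L$ be the distribution of $S$. Then (2) reads

$$\mathcal C(k)=F^Le^{sk}\,q_L(k)/h(k). \tag{11}$$

The position and the width of $q$ are measured by

$$\xi=\max(k_*,1),\qquad\sigma=1+\kappa(\xi)^{-1/2}.$$

By (4) we have $\sigma\le3\xi$. If $\sigma>6$, it follows that $k_*=\xi\ge3$ and $\kappa(k_*)\le2/\sigma^2$.

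**Lemma 3.**

*(a) We have $q(k_*)\ge c/\sigma$, and $q(x)\le C\sigma^{-1}e^{-c|x-k_*|/\sigma}$ for all integers $x\ge0$. If $\sigma>6$, the latter bound holds for all real $x\ge0$.*

*(b) We have $k_*/2\le\mu\le C\xi$ and $V\le C\sigma^2$. If $\sigma>6$, then $V\ge c\sigma^2$.*

*(c) For $|\theta|\le\pi$ we have $|\varphi(\theta)|\le\exp(-c\min(1,V\theta^2))$.*

*Proof.* Let $\eta=\log q$, and let $\beta$ be the largest mass at an integer adjacent to $k_*$. By (4) and (5), $-\eta''\ge c/\sigma^2$ on $(0,5\xi]$, and this interval contains $k_*+1+\sigma$. Since $\eta'(k_*+1)\le0$, we get $\eta'\le-c/\sigma$ from $k_*+1+\sigma$ onwards. The same argument applies to the left of $k_*-1$. Hence

$$q(x)\le C\beta e^{-c|x-k_*|/\sigma}\qquad(x\ge0,\ |x-k_*|\ge1). \tag{12}$$

Summing over the integers shows that $q(k_*)\ge c/\sigma$. For $\sigma\le6$ this proves (a).

If $\sigma>6$, then $-\eta''\le C/\sigma^2$ on $[k_*-1,\infty)$, and $\eta'$ vanishes somewhere in $[k_*-1,k_*+1]$. So $\eta$ varies by at most $C$ on $[k_*-1,k_*+\sigma]$. As the total mass is one, we get

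$$c/\sigma\le q(x)\le C/\sigma\qquad(k_*-1\le x\le k_*+\sigma). \tag{13}$$

With (12) this completes (a).

The upper bounds in (b) follow from (a), and the lower bound on $V$ follows from (13). We have $\mu\ge k_*/2$ because $q$ is nondecreasing on $\{0,\dots,k_*\}$.

For (c), first let $\sigma\le6$. Then (12) gives $V\le C\beta$, and

$$1-|\varphi(\theta)|^2=\sum_{j,k}q(j)q(k)\big(1-\cos(j-k)\theta\big)\ge q(k_*)\beta(1-\cos\theta)\ge cV\theta^2.$$

Now let $\sigma>6$. By (13), $q$ is a mixture in which the uniform distribution on $N=\lfloor\sigma\rfloor+1$ consecutive integers has weight at least $c$. Therefore

$$1-|\varphi(\theta)|\ge c\Big(1-\Big|\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big|\Big)\ge c\min(1,\sigma^2\theta^2),$$

and $V\le C\sigma^2$ finishes the proof. □

Fix a target sample size $\nu$ with $1\le\nu\le n$. We call the pair $(s,w)$ *adapted to $\nu$* if $w$ is an integer and

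$$|L\mu-\nu|\le\tfrac12,\qquad\sqrt{LV}+1\le w\le\sqrt{LV}+3.$$

By Lemma 3(b) we then have $\sigma\le Cw$.

**Lemma 4.** *If $(s,w)$ is adapted to $\nu$, then $w\le C\nu$ and $q_L(\nu)\ge c/w$. Moreover $\Pr(|S-\nu|\ge t)\le Ce^{-ct/w}$ for all $t\ge0$.*

*Proof.* Convolution preserves log-concavity of positive sequences [10], so $q_L$ is log-concave. Let $z$ be its mode, $\gamma=q_L(z)$ and $N=\lceil e/\gamma\rceil$. We have $q_L(z\pm N)\le\gamma/e$, since otherwise the total mass would exceed one. Log-concavity then gives

$$q_L(k)\le\gamma e^{1-|k-z|/N}.$$

Hence $|\nu-z|\le CN$ and $w\le CN$. Markov's inequality gives $\gamma\ge c/\nu$, and Chebyshev's inequality gives $\gamma\ge c/w$. This proves the bound on $w$ and the tail bound.

It remains to bound $q_L(\nu)$ when $q_L(\nu)\le\gamma/e$. Suppose that $z<\nu$, and put $Y=S-\nu+1$. By log-concavity, $q_L(\nu+j)\le q_L(\nu)e^{-j/(\nu-z)}$ for $j\ge0$. So

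$$\mathbb E\max(Y,0)\le CN^2q_L(\nu).$$

On the other hand $\mathbb EY\ge1/2$. The bound $\Pr(|Y|<t)\le(2t+1)\gamma$ gives $\mathbb E|Y|\ge1/(8\gamma)-1/4$. Therefore

$$\mathbb E\max(Y,0)=\tfrac12(\mathbb E|Y|+\mathbb EY)\ge1/(16\gamma).$$

Together these give $q_L(\nu)\ge c\gamma\ge c/w$. If $z>\nu$, we use $Y=\nu+1-S$ in the same way. □

### 4.2 A Short Trigonometric Form

For large $L$, Lemma 3(c) makes all high frequencies of $q_L$ negligible. For small $L$ the boundary of $q$ at zero can keep them alive. However, a sum of size $\nu$ has a summand of size at least $\nu/L$. This lets us remove the effect of the boundary with a smooth cutoff.

Let $(s,w)$ be adapted to $\nu$. If $L<P^2$ and $w>P^4$, define

$$\chi(z)=\frac1{\sqrt\pi}\int_{-\infty}^0\exp\Big(-\Big(t+\frac{z-b}\omega\Big)^2\Big)dt,\qquad b=\frac\nu{2L},\quad\omega=\frac b{2P}.$$

On the real line $\chi$ increases from $0$ to $1$, and

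$$\chi(b/2)\le e^{-P^2},\qquad1-\chi(2b)\le e^{-P^2},\qquad|\chi(x+\mathrm iy)|\le\chi(x)e^{y^2/\omega^2}. \tag{14}$$

In this case $LV\ge w^2/4$, so Lemma 3(b) gives

$$\sigma\ge cw/P>6,\qquad b\ge\mu/4\ge k_*/8\ge\sigma/24,\qquad\omega\ge\sigma/(48P). \tag{15}$$

In all other cases put $\chi=1$.

Let $\varphi_0(\theta)=\sum_{k\ge0}(1-\chi(k))q(k)e^{\mathrm i\theta k}$. Put $M=P^2w$ and $\theta_j=2\pi j/M$. Let $J$ be the set of integers $j\in(-M/2,M/2]$ with $|j|\le P^6$, and define

$$T(z)=\frac1M\sum_{j\in J}\big(\varphi(\theta_j)^L-\varphi_0(\theta_j)^L\big)e^{-\mathrm i\theta_jz}. \tag{16}$$

**Theorem 3.** *If $(s,w)$ is adapted to $\nu$, then $|T(k)-q_L(k)|\le e^{-cP^2}$ for all integers $k\in[\nu,\nu+w]$.*

*Proof.* Let $\tilde q$ be $q_L$ minus the $L$-fold convolution of $(1-\chi)q$. Then $0\le\tilde q\le q_L$, and the Fourier transform of $\tilde q$ is $\varphi^L-\varphi_0^L$. Every decomposition of $k\ge\nu$ into $L$ parts has a part of size at least $\nu/L$. So (14) gives $q_L(k)-\tilde q(k)\le e^{-P^2}$.

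If all $M$ frequencies were included, the sum (16) at $k$ would equal $\sum_{l\in\mathbb Z}\tilde q(k+lM)$. By Lemma 4, the terms with $l\ne0$ contribute at most $Ce^{-cP^2}$.

It remains to bound $|\varphi(\theta)^L-\varphi_0(\theta)^L|$ at the omitted frequencies. These exist only if $w>2P^4$, and by symmetry we may assume $P^4/w\le\theta\le\pi$.

If $L\ge P^2$, then $\varphi_0=0$. Also $LV\theta^2\ge P^8/4$, so Lemma 3(c) gives $|\varphi(\theta)|^L\le e^{-cP^2}$.

If $L<P^2$, then (14) and (15) apply. Since $|\varphi^L-\varphi_0^L|\le L|\varphi-\varphi_0|$, it suffices to bound

$$\varphi(\theta)-\varphi_0(\theta)=\sum_{k\ge0}\chi(k)q(k)e^{\mathrm i\theta k}.$$

Choose $x_0\in[b/4,b/2]$ with $x_0-\frac12$ an integer, and put $\rho=\sigma/(48P)$. The terms with $k<x_0$ total at most $e^{-P^2}$. By the residue theorem, the other terms sum to

$$\oint\chi(z)q(z)\,\frac{e^{\mathrm i\theta z}}{e^{2\pi\mathrm iz}-1}\,dz,$$

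taken around the half-strip $\operatorname{Re}z\ge x_0$, $|\operatorname{Im}z|\le\rho$.

For $z=x+\mathrm iy$ in the half-strip we have $x\ge k_*/32$, and so $\kappa(x)\le C/\sigma^2$ by (4). Hence (6) and (14) give $|\chi(z)q(z)|\le C\chi(x)q(x)$. By Lemma 3(a) this decays exponentially, which justifies the infinite contour.

On the vertical side the fraction has modulus at most $1$, so that side contributes at most $Ce^{-P^2}$. On the horizontal sides the fraction has modulus at most $2e^{-\theta\rho}$, and $\int_0^\infty q(x)\,dx\le C$. Finally $\theta\rho\ge cP^2$ by (15). Adding the contributions proves the theorem. □

## 5 Computation of the Normalizing Terms

The sum (16) has only $\mathcal O(P^6)$ terms. We first show how to compute them, and then use each such sum for a whole block of the table.

### 5.1 A Single Term

**Lemma 5.** *Suppose that $k_*$ is known and that $s$ can be computed to any precision in polynomial time. Let $G$ be an entire function that can be evaluated at integers in polynomial time and satisfies $|G(z)|\le C(1+|z|)^2$ for $|\operatorname{Im}z|\le2\sigma/P^4$. After the preprocessing of Lemma 2, the numbers $\log F$ and $\sum_kG(k)q(k)$ can be computed with negligible error in $P^{\mathcal O(1)}$ bit operations.*

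*Proof.* We use Lemma 2 with $D=P^{\mathcal O(1)}$. It gives the ratios

$$q(k)/q(k_*)=\exp\big(\ell(k)-\ell(k_*)-s(k-k_*)\big).$$

It is enough to compute $\sum_kG(k)q(k)/q(k_*)$. Indeed, $G=1$ gives $1/q(k_*)\in[1,C\sigma]$, and hence $\log F$.

By (4) and (5), $\Delta_\xi-\Delta_{\xi+1}$ is within a constant factor of $\kappa(\xi)$. So we can compute a rational $\sigma'\in[c\sigma,\sigma]$. By Lemma 3(a), the terms with $|k-k_*|>P^2\sigma'$ are negligible. If $\sigma'\le6$, we add the remaining terms directly.

Otherwise $\sigma>6$. We treat $k=0,1$ directly and cover the rest of the range by consecutive intervals $[x,x+\rho)$, where $x\ge2$ and $\rho=\min(x,\sigma')/P^4$. There are $\mathcal O(P^4\log\sigma+P^6)=\mathcal O(P^6)$ such intervals.

On each of them $\kappa(x)\rho^2\le C$. For $x\ge k_*/2$ this holds because $\kappa(x)\le8/\sigma^2$. If $x<k_*/2$, then $k_*\le2P^2\sigma$, and so $x^2\kappa(x)\le k_*^2\kappa(k_*)\le8P^4$.

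Points $z$ within distance $2\rho$ of the interval have $\operatorname{Re}z\ge x/2\ge1$. By (4), (6) and Lemma 3(a), they satisfy $|q(z)|\le Cq(k_*)$. Lemma 1 with $d=P$ now gives the sum with negligible error. □

**Theorem 4.** *Let $m\ge2$. After $r\lambda^{\mathcal O(1)}$ bit operations of preprocessing, any $\mathcal C(\nu)$ with $\nu\le n$ can be computed with relative error at most $2^{-p}$ in $\lambda^{\mathcal O(1)}$ bit operations. The algorithm is deterministic, and the implied constants are absolute.*

*Proof.* As $\mathcal C(0)=1$, let $\nu\ge1$. We first find an adapted pair. Put $\Delta_{-1}=\Delta_0+\log(8L)$. For $\tau\in[-1,2n]$, let $s(\tau)$ interpolate the values $\Delta_{-1},\dots,\Delta_{2n}$ linearly. Then $k_*=\max(\lceil\tau\rceil,0)$ is a mode for $s(\tau)$. Lemma 5 with $G(z)=z$ and $G(z)=z^2$ gives $\mu$ and $V$.

At $\tau=-1$ we have $q(k)\le(8L)^{-k}$, and so $L\mu<1$. At $\tau=2n$ we have $\mu\ge n$ by Lemma 3(b). Moreover $d\mu/ds=-V$, $V\le Cn^2$ and $|\Delta_k|\le2^{C\lambda}$. So $L\mu$ is a $2^{C\lambda}$-Lipschitz function of $\tau$.

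We bisect on $\tau$, computing $L\mu$ within $1/8$, and stop when the computed value is within $1/4$ of $\nu$. Until then the computed sign of $L\mu-\nu$ is correct. The search therefore stops after $\mathcal O(\lambda)$ steps with $|L\mu-\nu|\le1/2$. We then choose $w$ from an approximation of $\sqrt{LV}$.

For $j\in J$ we have $|\theta_j|\le2\pi P^4/w$. Since $\sigma\le Cw$, and by (14) and (15), Lemma 5 applies to $e^{\mathrm i\theta_jz}$ and to $(1-\chi(z))e^{\mathrm i\theta_jz}$. Taking $L$th powers multiplies the errors by at most $CL$. So we obtain all coefficients of $T$ with negligible error.

Finally $q_L(\nu)\ge c/n$ by Lemma 4. By (11) and Theorem 3, the number

$$L\log F+s\nu+\log\operatorname{Re}T(\nu)-\log h(\nu)$$

equals $\log\mathcal C(\nu)$ up to a negligible error. □

### 5.2 The Algorithm

Fix a rational $\delta\in(0,1/2)$, and put

$$R=P^9\lceil n^\delta\rceil,\qquad d=\Big\lceil\frac{p+4}{\delta\log_2n}\Big\rceil.$$

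In this subsection the $\mathcal O$-constants may depend on $\delta$.

**Theorem 5.** *For every Naive Bayes model with $m\ge2$, the following procedure computes each of $\mathcal C(0),\dots,\mathcal C(n)$ with relative error at most $2^{-p}$.*

1. *Preprocess the leaves as in Lemma 2. Output $\mathcal C(0)=1$ and set $\nu=1$.*
2. *Compute an adapted pair $(s,w)$, the sum $T$ and the value $\mathcal C(\nu)$ as in Theorem 4. Output $\mathcal C(\nu)$.*
3. *If $w\ge R$, compute the Taylor polynomial $\tilde H$ of degree $d$ at zero of*
$$H(z)=\frac{T(\nu+z)}{T(\nu)}\cdot\frac{h(\nu)}{h(\nu+z)}.$$
4. *For the integers $1\le j\le\min(w/R,\,n-\nu)$, output $\mathcal C(\nu)e^{sj}\tilde H(j)$ as the value of $\mathcal C(\nu+j)$.*
5. *Increase $\nu$ by $\lfloor w/R\rfloor+1$. If $\nu\le n$, return to step 2.*

*Step 4 uses in total $\mathcal O(n(1+p/\log n))$ floating point additions and multiplications, with mantissas of $p+\mathcal O(\log n)$ bits and exponents of $\mathcal O(\lambda)$ bits. The other steps use in total*

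$$\big(r+n^{1/2+\delta}m^{1/2}\big)\lambda^{\mathcal O(1)}$$

*bit operations.*

*Proof.* We call the entries produced in one round a *block*.

*Accuracy.* By Theorem 4 we need only consider $w\ge R$. Then $J$ is symmetric, so $T$ is real on the real line. Consider the disc $|z|\le w/P^4$, whose radius is at most $\nu/2$ by Lemma 4. On it $|\theta_jz|\le2\pi$, and so

$$|T(\nu+z)|\le C|J|/M\le CP^4/w.$$

We also have $T(\nu)\ge c/w$, and $|h(\nu)/h(\nu+z)|\le C$ by (10). Thus $|H|\le CP^4$ on the disc. By Cauchy's estimate, the Taylor coefficients $H_l$ satisfy

$$H_0=1,\qquad|H_l|(w/R)^l\le CP^4(P^5n^\delta)^{-l}\le(4n^\delta)^{-l}\quad(l\ge1). \tag{17}$$

Throughout the block, $H(j)$ therefore lies in $[2/3,4/3]$, and $|H(j)-\tilde H(j)|\le n^{-\delta d}\le2^{-p-4}$. In particular $T(\nu+j)\ge c/w$. By (11) and Theorem 3, the number $\mathcal C(\nu)e^{sj}H(j)$ equals $\mathcal C(\nu+j)$ up to a negligible relative error.

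*Cost of step 4.* Let $u$ be the unit roundoff. We evaluate $\tilde H(j)$ by Horner's rule. By (17) the rounding error is

$$\mathcal O(u)\sum_l(2l+1)|H_l|j^l=\mathcal O(u).$$

We update $\mathcal C(\nu)e^{sj}$ by one multiplication per entry, which accumulates a relative error $\mathcal O(nu)$. So mantissas of $p+\mathcal O(\log n)$ bits suffice, and each entry costs $\mathcal O(d)$ operations. Exponents of $\mathcal O(\lambda)$ bits suffice because $1\le\mathcal C(k)\le(LK^m)^n$.

*Number of blocks.* Steps 2 and 3 cost $\lambda^{\mathcal O(1)}$ bit operations per block, since $T$ is an explicit sum of $\mathcal O(P^6)$ exponentials. It remains to count the blocks.

Let $t\ge1$. We claim that the values of $\nu$ for which step 2 can return $w\le t$ lie in $\mathcal O(m)$ intervals of total length $\mathcal O(mt^2)$. Such a value has $LV\le t^2$, and there are two cases.

If $\sigma>6$, then Lemma 3(b) and (4) give

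$$t^2\ge cL\sigma^2\ge cL\xi/m\ge cL\mu/m\ge c\nu/m.$$

So $\nu\le Cmt^2$.

If $\sigma\le6$, then (4) gives $\xi\le25m$, and hence $\nu\le CLm$. An integer-valued variable with mean $\mu$ has variance at least $\frac12\operatorname{dist}(\mu,\mathbb Z)$. So $\nu$ is within $2t^2+\frac12$ of one of $\mathcal O(m)$ multiples of $L$. This proves the claim.

A round with $t/2<w\le t$ advances $\nu$ by more than $t/(2R)$. The number of such rounds is therefore

$$\mathcal O\Big(m+\frac Rt\min(n,mt^2)\Big)=\mathcal O\big(m+R\sqrt{nm}\big).$$

It is also at most $n$, and $\min(n,m)\le\sqrt{nm}$. So it is $\mathcal O(R\sqrt{nm})$. Since $w\le Cn$, it suffices to let $t$ run over $\mathcal O(\log n)$ powers of two. This gives $\mathcal O(R\sqrt{nm}\log n)$ blocks in all. □

**Corollary 1.** *Fix $\varepsilon>0$. Suppose that $m\ge2$ and that $p$, $\log L$ and $\log K$ are $\mathcal O(\log(n+m))$. On a word RAM with words of $\Theta(\log(n+m))$ bits, the table $\mathcal C(0),\dots,\mathcal C(n)$ can be computed with relative error at most $2^{-p}$ in time $\mathcal O(n+m^{1+\varepsilon})$.*

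*Proof.* Here $\lambda=\mathcal O(\log(n+m))$. If $n\le m^{1+\varepsilon/2}$, we apply Theorem 4 to each entry. The total cost is $(n+m)\lambda^{\mathcal O(1)}=\mathcal O(m^{1+\varepsilon})$.

Otherwise $m<n^{1/(1+\varepsilon/2)}$. We apply Theorem 5 with $\delta$ so small that $\frac12+\delta+\frac1{2+\varepsilon}<1$. Step 4 makes $\mathcal O(n)$ operations on numbers of $\mathcal O(1)$ words, and the other steps take time $o(n)$. □

## 6 Concluding Remarks

We showed that the basic series of every Naive Bayes model with at least two leaves is log-concave, with explicit curvature bounds. As a consequence, one normalizing term can be computed to $p$ bits in time polynomial in $p$ and the binary length of the input. At word precision, and for polynomially bounded $L$ and $K$, the whole table takes time $\mathcal O(n+m^{1+\varepsilon})$. This is optimal whenever $m\le n^{1-\varepsilon}$. For exact fractions the situation is different: when $L,m\ge2$, the table has cubic size.

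Our bounds are asymptotic. We used generous powers of $P$ to keep the proofs short, so the exponent in $\lambda^{\mathcal O(1)}$ is large. The algorithm has not been implemented, and we make no claim about its speed for moderate sample sizes. It remains open whether the term $m^{1+\varepsilon}$ can be replaced by $m$.
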